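\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\QQ{{\mathbb{Q}}}
\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\KK{{\mathbb{K}}}
\def\FF{{\mathbb{F}}}
\def\LL{{\mathbb{L}}}
\DeclareMathOperator{\trdeg}{trdeg}

\title[Equitable cake cutting with any number of cuts]{Equitable cake cutting:\\ Explicit impossibility results for algebraic algorithms with any number of cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Blum-Shub-Smale-Robertson-Webb model, a mediator queries the players and performs arithmetic operations and comparisons, starting from rational constants. Ch\`eze gave explicit measures for which no algorithm in this model finds an equitable division between two players with connected parts.

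We remove both restrictions. For every $n\geq 2$ we give explicit measures for which no algorithm in this model finds an exactly equitable division of the whole cake among $n$ players, with any finite number of cuts. Their distribution functions are rational of degree at most three, and no example with polynomial distribution functions exists.

For each fixed $D$, other rational examples resist a mediator who also solves polynomial equations of degree at most $D$. Finally, we give an explicit sequence of analytic examples such that a deterministic algorithm with $r$ real constants, able to solve polynomial equations of every degree, succeeds on at most $r$ of them. The proofs use $p$-adic valuations and, for the last result, a transcendence theorem of Wilkie.
\end{abstract}

\maketitle

\section*{Introduction}

In 1970, Paul Monsky proved that a square cannot be cut into an odd number of triangles of equal area \cite{Monsky}. There are infinitely many patterns to rule out, and he dealt with all of them at once by means of a $2$-adic valuation. In this article a valuation plays the same role in a problem of fair division.

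The cake is the interval $X=[0,1]$, and there are $n\geq 2$ players. The preferences of player $i$ are described by a non-atomic probability measure $\mu_i$, with distribution function $f_i(x)=\mu_i([0,x])$. We call $(\mu_1,\ldots,\mu_n)$ a \emph{profile}. A \emph{division} is a partition $X=\sqcup_i X_i$ of the whole cake in which each part $X_i$ is a finite union of intervals. It is \emph{simple} if each part is one interval. It is \emph{equitable} if
$$\mu_1(X_1)=\cdots=\mu_n(X_n),$$
and \emph{perfect} if $\mu_i(X_j)=1/n$ for all $i,j$. A simple equitable division always exists \cite{CDP}. The question is whether an equitable division can be computed.

Discrete algorithms are usually written in the Robertson-Webb model \cite{RW,WS}, where a mediator asks the players to evaluate intervals and to cut intervals of prescribed value. Several tasks are known to be impossible there. Stromquist \cite{Stromquist} proved this for simple envy-free divisions, and Cechl\'arov\'a and Pill\'arov\'a \cite{CP} for simple equitable divisions, both with $n\geq3$. Procaccia and Wang \cite{PW} proved it for equitable divisions which need not be simple. Br\^anzei and Nisan \cite{BN} gave further lower bounds for approximate versions, and Kawase, Roy and Sanpui \cite{KRS} recently obtained an impossibility result for proportional divisions into parts of equal length. These proofs use an adversary, so the bad profile depends on the algorithm. This cannot be avoided if the mediator is unrestricted, because the solution for any one profile can be written into the algorithm.

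The work closest to ours is that of Ch\`eze \cite{Cheze}. He introduced the BSSRW model, in which the mediator is a Blum-Shub-Smale machine \cite{BSS} with rational constants. He showed that for $n=2$, $f_1(x)=x$ and $f_2(x)=x^5$, no algorithm in this model returns a \emph{simple} equitable division, even with the help of square roots. He also treated $f_2(x)=x^d$ for all $d\geq5$ except the odd composite $d\equiv2 \pmod 3$. The Galois groups needed for the remaining exponents have since been determined by Garmi \cite{Garmi}.

Ch\`eze points out that the theorem of Procaccia and Wang comes with no explicit example. His own profiles do not supply one. Indeed, once the parts may be disconnected, every profile with polynomial distribution functions has a perfect division with rational cutpoints (Proposition~\ref{prop:prouhet}). To our knowledge, no explicit profile was known on which all BSSRW algorithms fail when the number of cuts is free. We give such profiles for every number of players.

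We write $\mathcal P_n(g,h)$ for the profile with $f_1=\cdots=f_{n-1}=g$ and $f_n=h$.

\begin{Thm}\label{thm:1}
Let $n\geq2$, let $p$ be a prime factor of $n$, and let $c=k-1/p$ for an integer $k\geq n$. Set
$$h(x)=x-\frac{n}{n-1}\cdot\frac{x^2(1-x)}{c+x-x^2}.$$
Then $h$ is a distribution function with positive density, and no BSSRW algorithm returns an equitable division for $\mathcal P_n(x,h)$, whatever the number of cuts. If the mediator may also extract real roots of odd order and make random draws, the probability of returning an equitable division is zero.
\end{Thm}

For two players, the choice $k=2$ gives
$$\mu_1([0,x])=x,\qquad \mu_2([0,x])=\frac{3x-2x^2+2x^3}{3+2x-2x^2}.$$
For fixed $n$, the density $h'$ tends uniformly to $1$ as $k\to\infty$. So the players can be as close to agreement as we wish.

The argument of \cite{Cheze} studies the minimal polynomial of the only possible cutpoint. With more cuts, equitable divisions come in continuous families and there is no such polynomial. We keep from \cite{Cheze} the tower of fields generated by a run. Equitability says that $1/n$ is a signed sum of values of the average distribution function. We construct a valuation on the tower for which all these values have larger valuation than $1/n$, and then the number of terms is irrelevant. Over $\QQ$, this kind of $p$-adic obstruction is known from Waring's problem for rational functions, studied by Im and Larsen \cite{IL}. Our task is to find measures for which it survives all the field extensions that cut queries create.

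A single square root is enough to solve the profiles of Theorem~\ref{thm:1}. A second construction resists square roots, and much more.

\begin{Thm}\label{thm:2}
Given $n\geq2$ and $D\geq2$, one can compute a quadratic polynomial $g\in\QQ[x]$ and a rational function $h\in\QQ(x)$, both distribution functions with positive densities, with the following property. No BSSRW algorithm returns an equitable division for $\mathcal P_n(g,h)$, whatever the number of cuts, even if the mediator can find the real roots of all polynomials of degree at most $D$. If random draws are also allowed, the probability of returning an equitable division is zero.
\end{Thm}

No profile of rational functions over $\QQ$ works for all $D$ at once (Remark~\ref{rem:alg}). To remove the bound on the degree we use the entire function
$$H(z)=\sum_{i\geq1}\frac{z^i}{2^{2^{i^2}}},$$
which is a Liouville function in the sense of Wilkie \cite{Wilkie}. It also lets us treat arbitrary real constants, as in the original Blum-Shub-Smale model.

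\begin{Thm}\label{thm:3}
Let $n\geq2$, and for every integer $m\geq1$ set
$$h_m(x)=\frac{H(m+x)-H(m)}{H(m+1)-H(m)}.$$
Consider a deterministic BSSRW algorithm whose mediator is given $r\geq0$ arbitrary real constants and can find the real roots of polynomials of every degree. It returns an equitable division for $\mathcal P_n(x,h_m)$, with any number of cuts, for at most $r$ values of $m$. In particular, with rational constants only, it fails for every $m$.

For each $r$, the bound is attained by some such algorithm.
\end{Thm}

The three impossibility results also apply to perfect divisions and to divisions maximizing the egalitarian welfare (Corollary~\ref{cor}). We begin with a precise description of the model.

\section{The BSSRW model and its extensions}

In the model of \cite{Cheze}, the mediator stores real numbers. It starts with rational constants, performs the operations $+,-,\times,\div$, and branches on exact comparisons. It can ask two kinds of queries, whose arguments are stored numbers:
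\begin{enumerate}
\item $eval_i(x,y)$, for $0\leq x\leq y\leq1$, returns $f_i(y)-f_i(x)$;
\item $cut_i(x,\alpha)$, for $x\in[0,1]$ and $0\leq\alpha\leq1-f_i(x)$, returns the point $y\in[x,1]$ with $f_i(y)=f_i(x)+\alpha$.
\end{enumerate}
In our examples the densities are positive, so this point is unique. An algorithm \emph{returns} a division if it stops after finitely many steps, lists stored numbers as cutpoints, and names an owner for each resulting interval. We put no bound on the number of steps or of cutpoints.

Our theorems allow some further operations. \emph{Root finding} stores the real roots of a nonzero polynomial whose coefficients are stored numbers. A \emph{real root of odd order} is the real number $\sqrt[d]{\alpha}$, with $d$ odd and $\alpha$ stored. A \emph{random draw} stores a fair random bit or a uniform random element of $[0,1]$, independent of the past. \emph{Real constants} are stored at the start and do not depend on the profile.

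\subsection*{Notation and preliminary results}

We first explain why polynomials cannot give the examples we want. The next statement is a reformulation of Prouhet's classical partition of the integers \cite{Prouhet}.

\begin{Prop}\label{prop:prouhet}
If $f_1,\ldots,f_n$ are real polynomials of degree at most $d$, there is a perfect division, depending only on $n$ and $d$, whose cutpoints are multiples of $n^{-d}$.
\end{Prop}

\begin{proof}
For $0\leq j<n^d$, let $\sigma(j)$ be the sum of the digits of $j$ in base $n$. Give the interval $[jn^{-d},(j+1)n^{-d}]$ to the player whose index is congruent to $\sigma(j)$ modulo $n$. Its value for player $i$ is $R_i(j)$, where $R_i$ is a polynomial of degree less than $d$. If $\omega^n=1$ and $\omega\neq1$, then
$$\sum_{j=0}^{n^d-1}\omega^{\sigma(j)}T^j=\prod_{b=0}^{d-1}\ \sum_{a=0}^{n-1}\omega^aT^{an^b}$$
vanishes to order at least $d$ at $T=1$. Applying $R_i(T\frac{d}{dT})$ and setting $T=1$ gives $\sum_{k=1}^n\omega^k\mu_i(X_k)=0$. This holds for all such $\omega$, so $\mu_i(X_k)$ does not depend on $k$.
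\end{proof}

To a profile $\mathcal P_n(g,h)$ we attach its average distribution function
$$G=\frac{g+(n-1)h}{n}.$$
The following lemma extends the cutpoint equation of \cite{Cheze}.

\begin{Lem}\label{lem:E}
Consider an equitable division for $\mathcal P_n(g,h)$. Write $X_n$, up to finitely many points, as a union of intervals $[x_j,y_j]$ with $x_1<y_1<x_2<y_2<\cdots$. Then
\begin{equation}\label{eq:E}
\sum_j\big(G(y_j)-G(x_j)\big)=\frac1n.
\end{equation}
Conversely, if $t\in[0,1]$ and $G(t)=1/n$, then a simple equitable division is obtained by giving $[0,t]$ to player $n$ and cutting $[t,1]$ into $n-1$ intervals of equal $\mu_1$-measure.
\end{Lem}

\begin{proof}
Let $\theta$ be the common value of the $\mu_i(X_i)$. The first $n-1$ players have the same measure, so $\mu_1(X_n)=1-(n-1)\theta$. Hence $\mu_1(X_n)+(n-1)\mu_n(X_n)=1$, which is \eqref{eq:E}. For the converse, $G(t)=1/n$ means $h(t)=(1-g(t))/(n-1)$.
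\end{proof}

Let $\ell$ be a prime. We call a field $\KK\subset\RR$ \emph{$\ell$-admissible} if there is a tower
$$\QQ=\KK_0\subset\KK_1\subset\cdots\subset\KK_J=\KK,\qquad \KK_j=\KK_{j-1}(\alpha_j),$$
in which each $\alpha_j$ is either transcendental over $\KK_{j-1}$, or algebraic over $\KK_{j-1}$ of degree prime to $\ell$.

\begin{Rem}\label{rem:random}
At every stage of a run, the numbers stored so far generate a countable field. Only countably many reals are algebraic over it, and a run makes at most countably many draws. So, almost surely, every uniform draw is transcendental over the field generated before it. Random bits do not enlarge this field. Outside an event of probability zero, random draws therefore preserve $\ell$-admissibility.
\end{Rem}

A \emph{discrete valuation} on $\KK$ is a surjective homomorphism $v:\KK^*\to\ZZ$, extended by $v(0)=+\infty$, such that $v(x+y)\geq\min(v(x),v(y))$. Equality holds when $v(x)\neq v(y)$. We write $v_p$ for the $p$-adic valuation of $\QQ$. If $v(p)=e>0$, the restriction of $v$ to $\QQ$ is $e\,v_p$.

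\begin{Lem}\label{lem:val}
Let $p$ and $\ell$ be primes, possibly equal, and let $\KK$ be $\ell$-admissible. There is a discrete valuation $v$ on $\KK$ such that:
\begin{enumerate}
\item[(a)] $v(p)$ is positive and prime to $\ell$;
\item[(b)] every element of the residue field which is algebraic over $\FF_p$ has degree prime to $\ell$ over $\FF_p$.
\end{enumerate}
\end{Lem}

\begin{proof}
We start with $v_p$ on $\QQ$ and go up the tower. Suppose that $v$ has been constructed on $\KK_{j-1}$, with residue field $\kappa$.

If $\alpha_j$ is transcendental, take the Gauss extension, defined by $v(\sum_i b_i\alpha_j^i)=\min_i v(b_i)$. The value of $p$ is unchanged. The residue field is $\kappa(T)$, in which $\kappa$ is algebraically closed. So (a) and (b) still hold.

Suppose now that $\alpha_j$ is algebraic. The extension is separable, so
$$[\KK_j:\KK_{j-1}]=\sum_{v'} e_{v'}f_{v'},$$
where $v'$ runs over the discrete valuations above $v$, with ramification indices $e_{v'}$ and residue degrees $f_{v'}$, see \cite[Chapter I, \S4]{Serre}. The left side is prime to $\ell$. Hence we can choose $v'$ with $e_{v'}f_{v'}$ prime to $\ell$. Then $v'(p)=e_{v'}v(p)$, which gives (a).

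Let $z$ be an element of the residue field of $v'$ which is algebraic over $\FF_p$. The degree $d$ of its minimal polynomial over $\kappa$ divides $f_{v'}$. The coefficients of this polynomial are algebraic over $\FF_p$, so they generate a finite subfield $F$ of $\kappa$. As $F$ is generated by one element, $[F:\FF_p]$ is prime to $\ell$ by induction. The degree of $z$ over $\FF_p$ divides $[F(z):\FF_p]=d\,[F:\FF_p]$. This gives (b).
\end{proof}

\section{Impossible equitable divisions for rational distribution functions}

Both proofs in this section have the same plan. We check that the functions define a profile, we show that every run stays in an $\ell$-admissible field, and we contradict \eqref{eq:E} with the valuation of Lemma~\ref{lem:val}. The first proof rests on property (a), the second on property (b).

\subsection{Proof of Theorem~\ref{thm:1}}

Here $c>n-1\geq1$ and $v_p(c)=-1$. The average distribution function is
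\begin{equation}\label{eq:G}
G(x)=x-\frac{x^2(1-x)}{c+x-x^2}=\frac{cx}{c+x-x^2}.
\end{equation}
For $x\in[0,1]$ we have
$$G'(x)=\frac{c(c+x^2)}{(c+x-x^2)^2}\geq\frac{c^2}{(c+1/4)^2}>\frac{16}{25}>\frac1n.$$
Thus $h'=(nG'-1)/(n-1)>0$. Since $h(0)=0$ and $h(1)=1$, the function $h$ is a distribution function with positive density.

\begin{Lem}\label{lem:odd}
Let $\KK\subset\RR$ be a field, and let $y\in[0,1]$ satisfy $h(y)\in\KK$. Then $[\KK(y):\KK]$ is $1$ or $3$.
\end{Lem}

\begin{proof}
Put $s=(n-1)h(y)$, so that $s\in\KK$ and $0\leq s\leq n-1$. We have $nG(y)=y+s$. By \eqref{eq:G}, $y$ is a root of
\begin{align*}
P(T)&=ncT-(T+s)(c+T-T^2)\\
&=T^3+(s-1)T^2+\big((n-1)c-s\big)T-sc.
\end{align*}
The discriminant of the derivative $P'$ is
$$4\big(s^2+s+1-3(n-1)c\big).$$
It is negative, because $s^2+s+1\leq3(n-1)^2<3(n-1)c$. So $P$ is strictly increasing on the whole real line, and $y$ is its only real root. The minimal polynomial of $y$ over $\KK$ divides $P$, has real coefficients and has simple roots. Its roots other than $y$ come in complex conjugate pairs, so its degree is odd.
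\end{proof}

\begin{Lem}\label{lem:bound}
Let $v$ be a discrete valuation on a field $\KK\subset\RR$ such that $e=v(p)$ is positive and odd. Then $v(G(x))\geq-e/2$ for all $x\in\KK\cap[0,1]$.
\end{Lem}

\begin{proof}
We have $v(c)=-e$. If $v(x)\geq0$, then $v(c+x-x^2)=-e$, and so $v(G(x))=v(x)\geq0$.

If $v(x)<0$, then $v(x-x^2)=2v(x)$. This number is even, so it differs from $v(c)$. Therefore
$$v(c+x-x^2)=\min\big(-e,2v(x)\big)\leq v(x)-\frac e2,$$
and $v(G(x))=-e+v(x)-v(c+x-x^2)\geq-e/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Consider a run which returns a division, and follow the field generated by the numbers stored so far. Arithmetic operations, evaluation queries and cut queries to the first $n-1$ players do not enlarge it. By Lemma~\ref{lem:odd}, a cut query to player $n$ gives an extension of odd degree. So does a real root of odd order, since its minimal polynomial has exactly one real root. If there are random draws, we discard the null event of Remark~\ref{rem:random}. Then all the cutpoints lie in a $2$-admissible field $\KK$.

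Lemma~\ref{lem:val} with $\ell=2$ gives a discrete valuation $v$ on $\KK$ for which $e=v(p)$ is positive and odd. Suppose that the division is equitable. By Lemma~\ref{lem:bound}, the left side of \eqref{eq:E} has valuation at least $-e/2$. The right side has valuation $-e\,v_p(n)\leq-e$. This is a contradiction.
\end{proof}

\begin{Rem}
The equation $G(t)=1/n$ is quadratic. For the two-player example of the introduction, the cut at $t=(\sqrt{10}-2)/2$ is equitable. Thus one square root achieves what no number of queries and cuts can.
\end{Rem}

\subsection{Proof of Theorem~\ref{thm:2}}

Fix a prime factor $p$ of $n$. The construction needs two more primes.

\begin{Lem}\label{lem:q}
There are primes $\ell>D$ and $q\equiv-1\pmod{4p}$ such that $\ell$ divides the multiplicative order of $p$ modulo $q$.
\end{Lem}

\begin{proof}
Take any prime $\ell>\max(D,p)$, and write $\zeta_j$ for a primitive $j$-th root of unity. A root of $T^\ell-p$ generates a field which is not Galois over $\QQ$, so it does not lie in the abelian extension $C=\QQ(\zeta_{4p\ell})$. A binomial of prime degree without a root is irreducible \cite[Chapter VI, \S9]{Lang}. Hence $T^\ell-p$ is irreducible over $C$.

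The automorphism of $C$ which fixes $\zeta_\ell$ and inverts $\zeta_{4p}$ therefore extends to an automorphism $\tau$ of $C(p^{1/\ell})$ with $\tau(p^{1/\ell})=\zeta_\ell\, p^{1/\ell}$. This automorphism fixes no root of $T^\ell-p$. The field $C(p^{1/\ell})$ is Galois over $\QQ$, so by Chebotarev's theorem \cite[Chapter VII, \S13]{Neukirch} some prime $q\nmid2p\ell$ has Frobenius conjugate to $\tau$. Then $q\equiv-1\pmod{4p}$, and $p$ is not an $\ell$-th power modulo $q$. An element of order prime to $\ell$ is an $\ell$-th power, so $\ell$ divides the order of $p$.
\end{proof}

Such a pair can be found by enumeration, and we fix one. Note that $q$ is odd and differs from $p$ and from $\ell$. Define
$$N(w)=w^q-(w-1)^q,\qquad \Phi(w)=\frac{q\,w^q}{N(w)}-\frac{q-1}{2}.$$
For real $w>1$, put $s=1-1/w\in(0,1)$. Then
\begin{equation}\label{eq:Phi}
\Phi(w)=\frac{q}{1-s^q}-\frac{q-1}{2}=w+\sum_{\zeta^q=1,\ \zeta\neq1}\Big(\frac1{1-\zeta s}-\frac12\Big).
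\end{equation}
The first expression shows that $\Phi'(w)>0$. The second shows that $\Phi(w)>w$, since $1/(1-z)$ has real part greater than $1/2$ when $|z|<1$.

For an integer $k>v_p(n)$, let $a=p$ and $b=p+p^{-k}$. For any function $\varphi$ we write $\Delta\varphi=\varphi(b)-\varphi(a)$. Define $\gamma\in\QQ$ by
\begin{equation}\label{eq:gamma}
2\gamma=\frac{\Delta(\Phi^2)+(n-1)(b^2-a^2)}{\Delta\Phi+(n-1)(b-a)}.
\end{equation}
As $k\to\infty$, we have $b\to a$ and
$$\gamma\longrightarrow\frac{\Phi'(a)\Phi(a)+(n-1)a}{\Phi'(a)+n-1},$$
which lies strictly between $a$ and $\Phi(a)$. So we can take for $k$ the least integer greater than $v_p(n)$ such that
\begin{equation}\label{eq:between}
b<\gamma<\Phi(a).
\end{equation}
This condition is tested in rational arithmetic. Finally, set
$$u(w)=(w-\gamma)^2,\qquad U(w)=(\Phi(w)-\gamma)^2,\qquad w_x=a+(b-a)x,$$
and
\begin{equation}\label{eq:gh}
g(x)=\frac{u(w_x)-u(a)}{\Delta u},\qquad h(x)=\frac{U(w_x)-U(a)}{\Delta U}.
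\end{equation}
By \eqref{eq:between}, we have $u'<0$ and $U'>0$ on $[a,b]$. Hence $g$ and $h$ are distribution functions with positive densities. They have rational coefficients, and $g$ is a quadratic polynomial.

\begin{Lem}\label{lem:integral}
Let $\KK$ be $\ell$-admissible and let $v$ be given by Lemma~\ref{lem:val}. For the functions \eqref{eq:gh}, we have $v(G(x))\geq0$ for all $x\in\KK\cap[0,1]$.
\end{Lem}

\begin{proof}
Put
$$\Psi(w)=\Phi(w)-w,\qquad \Theta(w)=\Phi(w)^2-w^2=2w\Psi(w)+\Psi(w)^2,$$
and $W=U-u=\Theta-2\gamma\Psi$. Equation \eqref{eq:gamma} says that $\Delta U=-(n-1)\Delta u$. It follows that $\Delta W=-n\Delta u$ and
\begin{equation}\label{eq:GW}
G(x)=\frac{W(w_x)-W(a)}{\Delta W}.
\end{equation}

We claim that $v(\Psi(w))\geq0$ and $v(\Theta(w))\geq0$ for every $w\in\KK\cap[a,b]$. The polynomial $N$ has integer coefficients, degree $q-1$ and leading coefficient $q$, which is a unit for $v$. We have $\Psi=M/N$, where
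$$M(w)=qw^q-\Big(w+\frac{q-1}2\Big)N(w)\in\ZZ[w].$$
The terms of degrees $q$ and $q-1$ cancel, so $\deg M\leq q-2$.

If $v(w)<0$, then $v(N(w))=(q-1)v(w)$ and $v(M(w))\geq(q-2)v(w)$. Thus
\begin{equation}\label{eq:small}
v(\Psi(w))\geq-v(w)>0,
\end{equation}
and the claim follows in this case.

If $v(w)\geq0$, let $\bar w$ be the residue of $w$, and suppose that $N(\bar w)=0$. Since $N(0)=1$, we have $\bar w\neq0$, and $1-1/\bar w$ is a primitive $q$-th root of unity in the residue field. Its degree over $\FF_p$ is the order of $p$ modulo $q$, a multiple of $\ell$. This contradicts Lemma~\ref{lem:val}(b). So $N(w)$ is a unit, and the claim follows again.

We now compute $v_p(\Delta W)$. As $a=p$ and $N(0)=1$, we have
$$\Psi(a)\equiv\Psi(0)=-\frac{q-1}{2}\equiv1\pmod p.$$
As $v_p(b)=-k$, inequality \eqref{eq:small} gives $v_p(\Psi(b))>0$. Hence $v_p(\Delta\Psi)=0$. The claim gives $v_p(\Delta\Theta)\geq0$. Rewrite \eqref{eq:gamma} as
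$$2\gamma=\frac{\Delta\Theta+n(b^2-a^2)}{\Delta\Psi+n(b-a)}.$$
Since $k>v_p(n)$, the numerator has $p$-adic valuation $v_p(n)-2k$ and the denominator has $p$-adic valuation $v_p(n)-k$. So $v_p(2\gamma)=-k$, and
$$v_p(\Delta W)=v_p(\Delta\Theta-2\gamma\Delta\Psi)=-k.$$
By the claim, $v(W(w))\geq v(2\gamma)=v(\Delta W)$ for all $w\in\KK\cap[a,b]$. The lemma now follows from \eqref{eq:GW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Take $g$ and $h$ from \eqref{eq:gh}, and consider a run which returns a division. Arithmetic operations and evaluation queries do not enlarge the current field. Each root found by the mediator has degree at most $D<\ell$ over it. A cut query to one of the first $n-1$ players gives an extension of degree at most $2<\ell$.

Let $y$ be the answer to a cut query to player $n$. Then $h(y)$, and hence $(\Phi(w_y)-\gamma)^2$, lies in the current field. We adjoin $y$ in two steps. First we adjoin $\Phi(w_y)$, which gives a field $\KK'\subset\RR$ by an extension of degree at most $2$. By \eqref{eq:Phi}, the number $s=1-1/w_y$ satisfies $s^q\in\KK'$. Since $q$ is prime, $T^q-s^q$ is irreducible over $\KK'$ or has a root in $\KK'$. In the second case this root is real, so it equals $s$. Hence $\KK'(y)=\KK'(s)$ has degree $1$ or $q$ over $\KK'$. Both steps have degree prime to $\ell$.

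Therefore, outside the null event of Remark~\ref{rem:random}, the cutpoints lie in an $\ell$-admissible field. Let $v$ be given by Lemma~\ref{lem:val}. If the division were equitable, the left side of \eqref{eq:E} would have nonnegative valuation by Lemma~\ref{lem:integral}. But $v(1/n)<0$.
\end{proof}

\begin{Rem}\label{rem:alg}
For two players and square roots, that is $n=D=2$, we can take $p=2$, $\ell=3$, $q=7$ and $k=2$. Indeed, $b=9/4$, $\gamma\approx2.51$ and $\Phi(2)=515/127$.

The profile has to depend on $D$. If all the $f_i$ belong to $\QQ(x)$, the cutpoints of the simple equitable divisions form a nonempty semialgebraic set defined over $\QQ$. Such a set contains a point with real algebraic coordinates, and a mediator who solves equations of large enough degree can output it.
\end{Rem}

\section{Impossibility with real constants and equations of every degree}

The function $H$ has positive derivative on $[0,\infty)$, so each $h_m$ is a distribution function with positive density. We use the following analogue of Schanuel's conjecture, which is an unconditional theorem. Accounts of it can also be found in \cite{Koiran,Zilber}.

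\begin{Prop}[Wilkie \cite{Wilkie}]\label{prop:wilkie}
Let $(a_i)_{i\geq1}$ be nonzero integers such that, for every $l\geq1$, we have $|a_{i+1}|>|a_i|^{i^l}$ for all large enough $i$. Let $F(z)=\sum_{i\geq1}z^i/a_i$. If $z_1,\ldots,z_J$ are distinct nonzero complex numbers, then
$$\trdeg_\QQ\QQ\big(z_1,F(z_1),\ldots,z_J,F(z_J)\big)\geq J.$$
\end{Prop}

This applies to $H$, for which $a_{i+1}=a_i^{2^{2i+1}}$.

The idea of the proof is to count transcendence degrees along a run. Such counts are familiar from conditional proofs that certain numbers have no closed form, see Chow \cite{Chow}. Here, each new point at which $H$ is used adds at most one to the transcendence degree, and each equitable division forces a point which adds nothing. By Proposition~\ref{prop:wilkie}, every such loss must be made up by a constant.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $c_1,\ldots,c_r$ be the constants. Let $S$ be a finite set of integers $m\geq1$ for which the algorithm returns an equitable division for $\mathcal P_n(x,h_m)$. We must show that $|S|\leq r$.

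We build a list $z_1,\ldots,z_J$ of distinct positive reals. For $0\leq j\leq J$, let $\LL_j$ be the field of real numbers which are algebraic over
$$\QQ\big(c_1,\ldots,c_r,z_1,H(z_1),\ldots,z_j,H(z_j)\big).$$
The list will satisfy
\begin{equation}\label{eq:star}
z_j\in\LL_{j-1}\quad\text{or}\quad H(z_j)\in\LL_{j-1}\qquad(1\leq j\leq J).
\end{equation}
To \emph{record} a number is to append it to the list, unless it is already there. The \emph{current field} is $\LL_j$, where $j$ is the current length of the list.

First record the integers $m$ and $m+1$ for all $m\in S$. Then follow the runs for $m\in S$, one after the other. We maintain the property that all stored numbers lie in the current field. Arithmetic operations, root finding and queries to the first $n-1$ players preserve this property with nothing to record. In the run for $m$, the other steps are treated as follows.
\begin{itemize}
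\item For $eval_n(x,y)$, record $m+x$ and $m+y$. They lie in the current field, and afterwards so does the answer.
\item For $cut_n(x,\alpha)$ with answer $y$, first record $m+x$, which lies in the current field. Now
$$H(m+y)=H(m+x)+\alpha\big(H(m+1)-H(m)\big)$$
lies in the current field. Record $m+y$. Afterwards $y$ lies in the current field.
\item When the run ends, record $m+t$ for each cutpoint $t$ of the output. These numbers lie in the current field.
\end{itemize}
The resulting list is finite and satisfies \eqref{eq:star}.

By \eqref{eq:star}, each extension $\LL_j/\LL_{j-1}$ has transcendence degree at most one. Call $j$ \emph{idle} if both $z_j$ and $H(z_j)$ lie in $\LL_{j-1}$, in which case $\LL_j=\LL_{j-1}$. If there are $I$ idle indices, Proposition~\ref{prop:wilkie} gives
$$J\leq\trdeg_\QQ\LL_J\leq r+J-I.$$
Thus $I\leq r$.

Fix $m\in S$, let $G$ be the average distribution function of $\mathcal P_n(x,h_m)$, and consider equation \eqref{eq:E} for the division returned. The endpoints occurring in it are distinct. At least one of them lies in $(0,1)$, since $G(0)=0$, $G(1)=1$ and $1/n$ is not an integer. For each endpoint $t\in(0,1)$, the number $m+t$ has been recorded. Choose $t$ so that $m+t=z_j$ comes latest in the list.

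Since $z_j$ is not an integer, it comes after $m$ and $m+1$. So $H(m)$ and $H(m+1)$ lie in $\LL_{j-1}$, and $G(t')\in\LL_{j-1}$ for every endpoint $t'\neq t$. Equation \eqref{eq:E} then gives $G(t)\in\LL_{j-1}$. Now
$$nG(t)=z_j-m+\lambda\big(H(z_j)-H(m)\big),\qquad \lambda=\frac{n-1}{H(m+1)-H(m)}.$$
Hence $z_j+\lambda H(z_j)\in\LL_{j-1}$, where $\lambda$ is a nonzero element of $\LL_{j-1}$. Together with \eqref{eq:star}, this shows that $j$ is idle.

We have found, for each $m\in S$, an idle index $j$ with $m<z_j<m+1$. These indices are distinct, so $|S|\leq I\leq r$.

It remains to attain the bound. For $1\leq m\leq r$, let the constant $c_m$ be the solution in $[0,1]$ of $t+(n-1)h_m(t)=1$. The algorithm tests whether $c_m+(n-1)\,eval_n(0,c_m)=1$ for some $m\leq r$. If so, it gives $[0,c_m]$ to player $n$ and cuts the rest into $n-1$ intervals of equal length. By Lemma~\ref{lem:E}, it succeeds on $\mathcal P_n(x,h_m)$ for $m=1,\ldots,r$.
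\end{proof}

We end with a consequence for two other fairness goals.

\begin{Cor}\label{cor}
The impossibility statements of Theorems~\ref{thm:1} and~\ref{thm:2}, and the upper bound of Theorem~\ref{thm:3}, remain true with ``equitable division'' replaced by ``perfect division'', or by ``division maximizing the egalitarian welfare $\min_i\mu_i(X_i)$ among all divisions''.
\end{Cor}

\begin{proof}
A perfect division is equitable. If a division is not equitable, some player receives more than the minimum. Take a small interval from this player and share it among all the others. The densities are positive in our profiles, so the minimum increases. Hence a division maximizing the egalitarian welfare is equitable too.
\end{proof}

\end{document}
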